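\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\imp}[1]{\mathsf{imp}({#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\STAB}{\mathit{STAB}}
\newcommand{\QSTAB}{\mathit{QSTAB}}
\begin{document}

\title{Worst-Case Speedup Between 1.271 and 1.276 for Network Coding
Switches with Unicasts and One Multicast per Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the speedup that a $K\times N$ crossbar switch with fanout
splitting and intra-flow network coding needs for 100\% throughput.
For traffic made of arbitrary unicasts and one multicast per input,
Kim, Sundararajan and M\'edard bounded the imperfection ratio of the
enhanced conflict graph, and hence the speedup, by
$\min(\frac{2K-1}{K},\frac{2N}{N+1})$. This tends to 2 in large
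switches. We replace it by $1.276$ for all $K$ and $N$. The new
constant is within $0.005$ of the best possible, since a pattern of
this kind in a $46\times165$ switch needs speedup above $1.271$. A
$3\times5$ switch can already need more than $5/4$. When each input
carries arbitrary unicasts and up to $m$ multicasts, we show that the
worst-case speedup over all switch sizes is
$\frac{e}{e-1}-\frac{e}{2(e-1)^2m}+O(m^{-2})$.
\end{abstract}

\section{Introduction}

An input-queued crossbar switch can carry any unicast traffic that
overloads none of its ports \cite{uni100}. This fails for multicast
traffic, even if a packet may be delivered to its destinations over
several time slots \cite{marsan}. Coding across the packets of a flow
enlarges the rate region \cite{codingSwitch}, but some admissible
traffic remains out of reach. The fabric must then run faster than
the lines, by a factor called the \emph{speedup}.

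Kim, Sundararajan and M\'edard \cite{ksm} showed that the speedup
needed with coding is at most the imperfection ratio of the
\emph{enhanced conflict graph} of the traffic. For the graph
$G_{K,N}$ of a $K\times N$ switch with all unicasts and one broadcast
per input, they proved
\begin{equation}\label{old}
\imp{G_{K,N}}\le\min\left(\frac{2K-1}{K},\frac{2N}{N+1}\right).
\end{equation}
As they point out, a bound on $\imp{G_{K,N}}$ also covers the more
general traffic in which each input has one multicast with a
destination set of its own. The journal version \cite{journal} has
the same upper bound and a lower bound of $5/4$. We know of no
published improvement of either.

In this paper, we determine the worst case of $\imp{G_{K,N}}$ to
within $0.005$, and we extend the analysis to several multicasts per
input. Throughout, the switch uses fanout splitting and intra-flow
coding. Our contributions are the following.
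\begin{enumerate}
\item We prove that $\imp{G_{K,N}}<1.276$ for all $K$ and $N$. Thus
speedup $1.276$ suffices for unicasts and one arbitrary multicast per
input. This improves (\ref{old}) whenever $K,N\ge2$.
\item We give patterns of this kind that need speedup at least
$19/15$ in a $3\times5$ switch, and at least $773/608>1.271$ in a
$46\times165$ switch.
\item For unicasts and up to $m$ multicasts per input, we bound the
imperfection ratio by $1/(1-e^{-1-1/(2m+10)})$. Over all switch
sizes, this is the worst-case speedup up to an additive $O(m^{-2})$.
\end{enumerate}

It is conjectured in \cite{ksm} for $K=2$, and in \cite{journal} for
all $K$, that speedup $5/4$ suffices when every multicast is a
broadcast. We do not address that special case. Our lower bounds use
multicasts that are not broadcasts. They show that the value $5/4$
does not extend to arbitrary destination sets, and that
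$\imp{G_{K,N}}>5/4$ once $K\ge3$ and $N\ge5$.

The proof of (\ref{old}) covers the graph by perfect subgraphs. We
use random switch configurations instead, and we borrow several ideas
from approximation algorithms. The unicasts are chosen by the
dependent rounding of Gandhi \emph{et al.} \cite{gkps}. This rounding
is known to make the vertices on one side of a bipartite graph
negatively correlated \cite{kalaitzis,pollner}. We need a two-sided
form, which follows from the same argument (see also \cite{cvz}).
Before rounding, we multiply all unicast rates by one random factor;
a random scaling factor was used for facility location by Li
\cite{li}. For several multicasts, we mix the rates with a uniform
choice, as Goemans and Williamson did for MAX SAT \cite{gw}, and we
sort the unicasts into bins in the manner of Shmoys and Tardos
\cite{st}.

Section \ref{def} fixes the model. Section \ref{lower} constructs the
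traffic patterns behind the lower bounds. Section \ref{tools} gives
the two lemmas that let random matchings bound the imperfection
ratio, and Section \ref{upper} uses them to prove the upper bounds.
Section \ref{conclusion} describes what remains open.

\section{Notation and Definitions}\label{def}

We write $[n]=\{1,\dots,n\}$. For a vector $x$ indexed by the
vertices of a graph and a vertex set $S$, we write
$x(S)=\sum_{v\in S}x_v$.

\subsection{Enhanced conflict graph}

A \emph{flow} $f=(i,J)$ has an input $i\in[K]$ and a nonempty set
$J\subseteq[N]$ of outputs. It is a \emph{unicast} if $|J|=1$, and a
\emph{multicast} otherwise. Its \emph{subflows} are the pairs $(f,j)$
with $j\in J$. A \emph{traffic pattern} is a set of flows.

The \emph{enhanced conflict graph} $G$ of a pattern has the subflows
as vertices. Two subflows are adjacent if they have the same output,
or if they belong to different flows at the same input. In a stable
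set, therefore, each input serves at most one flow and each output
receives at most one subflow.

The graph $G_{K,N}$ has a unicast vertex $u_{ij}$ and a broadcast
subflow vertex $b_{ij}$ for each $i\in[K]$ and $j\in[N]$. The vertices
$b_{i1},\dots,b_{iN}$ belong to one flow. The graph of any $K\times N$
pattern with at most one multicast per input is an induced subgraph
of $G_{K,N}$.

\subsection{Imperfection ratio}

Let $\STAB(G)$ be the convex hull of the incidence vectors of stable
sets. Let $\QSTAB(G)$ be the set of $x\ge0$ such that $x(C)\le1$ for
every clique $C$. The \emph{imperfection ratio} of Gerke and
McDiarmid \cite{gerke} is
\[
\imp{G}=\min\{t:\QSTAB(G)\subseteq t\,\STAB(G)\}.
\]
It cannot increase on passing to an induced subgraph, as one sees by
extending vectors with zeros.

\subsection{Speedup}

A vector $r\ge0$ of flow rates is \emph{admissible} if the total rate
at each input and at each output is at most 1. Let $\hat r$ give each
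subflow the rate of its flow. With fanout splitting and linear
intra-flow coding, the rate region is $\{r:\hat r\in\STAB(G)\}$
\cite{codingSwitch,journal}. Hence speedup $s$ suffices for an
admissible $r$ exactly when $\hat r\in s\,\STAB(G)$.

Let $s_{\min}$ be the least speedup that suffices for all admissible
rates of a given pattern. Admissible rates satisfy
$\hat r\in\QSTAB(G)$, so $s_{\min}\le\imp{G}$ \cite{ksm}.

Now consider all switch sizes, and all patterns with arbitrary
unicasts and at most $m$ multicasts at each input. Let $\sigma_m$ be
the supremum of $s_{\min}$ over these patterns, and let $\iota_m$ be
the supremum of $\imp{G}$. Then
\[
\sigma_m\le\iota_m,\qquad \iota_1=\sup_{K,N}\imp{G_{K,N}}.
\]

\section{Traffic Patterns That Require Speedup}\label{lower}

In this section, we prove the lower bounds.

\subsection{One multicast per input}

A fully loaded output can seldom be idle. If all the inputs that
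multicast to it are busy with unicasts, it must usually receive a
unicast, and this makes one more input busy. We repeat this step
along a tree. The $5/4$ example of \cite{ksm} is essentially the case
of two levels.

A \emph{layered pattern} with $T\ge2$ levels is specified by rates
$y_1,\dots,y_{T-1}>0$ and $y_T=0$, and by positive integers $l_t,n_t$
for $2\le t\le T$. Put $z_t=1-y_1-\dots-y_t$. We require $z_{T-1}>0$
and
\begin{equation}\label{load}
n_tz_{t-1}/l_t=1-y_t\qquad(2\le t\le T).
\end{equation}
The inputs form a rooted tree, and the flows are as follows.
\begin{itemize}
\item The root has level 1. It sends a unicast of rate $z_1$ to an
output that no other flow uses.
\item Attached to each input of level $t-1<T$ is a \emph{block} of
$l_t$ new inputs and $n_t$ new outputs. The new inputs are its
children and have level $t$. Each of them sends a unicast of rate
$z_{t-1}/l_t$ to each output of the block.
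\item Each input of level $t<T$ sends one multicast of rate $y_t$.
Its destinations are the outputs of all blocks attached to that input
or to its descendants.
\end{itemize}
Every input has load 1, by (\ref{load}). An output in a block attached
to an input of level $t-1$ has unicast load $z_{t-1}$ and multicast
load $y_1+\dots+y_{t-1}$. Its total load is also 1, so the rates are
admissible.

\begin{lemma}\label{chain}
If speedup $1+\delta$ suffices for a layered pattern, then there are
numbers $z_1=\tau_1\ge\tau_2\ge\dots\ge\tau_T$ with
\[
\tau_{t-1}\le\delta+\frac{l_t}{n_t}\,\tau_t\qquad(2\le t\le T).
\]
\end{lemma}
\begin{IEEEproof}
Write $\hat r=\sum_S\lambda_S\mathbf 1_S$, where $S$ ranges over the
stable sets, $\lambda_S\ge0$ and $\sum_S\lambda_S=1+\delta$. We regard
$\lambda_S$ as the time spent in configuration $S$. For an input $i$,
let $\tau(i)$ be the time during which $i$ and all its ancestors are
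simultaneously serving unicasts. This equals $z_1$ at the root, and it
does not increase down the tree.

Let $i$ have level $t-1<T$. Each output of the block attached to $i$
is served for time 1, so it is idle for time $\delta$. The multicasts
to this output come from $i$ and its ancestors, and none of them is
served during the time counted by $\tau(i)$. For at least
$\tau(i)-\delta$ of that time, the output therefore receives a unicast
from a child of $i$. A child serves at most one unicast at a time.
Summing over the $n_t$ outputs gives
\[
\sum_{i'\text{ child of }i}\tau(i')\ge n_t(\tau(i)-\delta).
\]
Start at the root and move repeatedly to a child with the largest
$\tau$. The values along this path satisfy the claim.
\end{IEEEproof}

\begin{proposition}\label{lowerone}
There are patterns with at most one multicast per input that have
$s_{\min}\ge19/15$ in a $3\times5$ switch, and $s_{\min}\ge773/608$ in
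a $46\times165$ switch.
\end{proposition}
\begin{IEEEproof}
First take $T=3$, $y_1=y_2=\frac13$, $(l_2,n_2)=(1,1)$ and
$(l_3,n_3)=(1,3)$. Then (\ref{load}) holds, and there are 3 inputs and
5 outputs. Lemma \ref{chain} gives $\tau_2\le\delta+\tau_2/3$, so
$\tau_2\le3\delta/2$. Hence
$\frac23=\tau_1\le\delta+\tau_2\le5\delta/2$, and $\delta\ge4/15$.

Next take $T=4$, $(y_1,y_2,y_3)=(\frac25,\frac4{15},\frac16)$, and let
$(l_t,n_t)$ be $(9,11)$, $(2,5)$, $(1,6)$ for $t=2,3,4$. Then
$(z_1,z_2,z_3)=(\frac35,\frac13,\frac16)$, and (\ref{load}) holds.
There are $1+9+18+18=46$ inputs and $1+11+45+108=165$ outputs. Lemma
\ref{chain} gives in turn
\[
\tau_3\le\tfrac65\delta,\qquad
\tau_2\le\delta+\tfrac25\tau_3\le\tfrac{37}{25}\delta,
\]
\[
\tfrac35=\tau_1\le\delta+\tfrac9{11}\tau_2\le\tfrac{608}{275}\delta.
\]
Thus $\delta\ge165/608$.
\end{IEEEproof}

\subsection{Several multicasts per input}

The next pattern is a standard integrality gap example for coverage
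problems (compare \cite{as,fss}), written as switch traffic.

\begin{proposition}\label{lowerm}
For $m\ge2$, we have $\sigma_m\ge1/(1-(1-1/m)^m)$.
\end{proposition}
\begin{IEEEproof}
Take $m$ inputs, and one output for each $a\in[m]^m$. For each
$h\in[m]$, input $i$ sends a multicast of rate $1/m$ to the outputs
with $a_i=h$. Every port has load 1, and the coordinates of $\hat r$
sum to $m^m$. A stable set uses at most one flow per input, so it
misses at least $(m-1)^m$ outputs. Therefore $\hat r\in s\,\STAB(G)$
implies $m^m\le s\,(m^m-(m-1)^m)$.
\end{IEEEproof}

\section{Random Matchings Bound the Imperfection Ratio}\label{tools}

This section contains the two tools for the upper bounds. Both rest on
known arguments, which we include for completeness.

\begin{lemma}\label{dual}
Let $c>0$. Suppose that for every $x\in\QSTAB(G)$ and all vertex
weights $w\ge0$ there is a random stable set $S$ with
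$\E\,w(S)\ge c\,w\cdot x$. Then $\imp{G}\le1/c$.
\end{lemma}
\begin{IEEEproof}
Suppose $x\in\QSTAB(G)$ and $cx\notin\STAB(G)$. By separation, some
$w$ satisfies $c\,w\cdot x>\max_Sw(S)$, with the maximum over stable
sets. Replace the negative entries of $w$ by zero. The left side does
not decrease. The right side is unchanged, because subsets of stable
sets are stable. This contradicts the hypothesis.
\end{IEEEproof}

We will check the hypothesis one output at a time. For any vertex sets
$B'\subseteq B$, put $B_\theta=\{v\in B:w_v>\theta\}$. Then
\begin{equation}\label{layers}
\begin{split}
\sum_{v\in B}w_vx_v&=\int_0^\infty x(B_\theta)\,d\theta,\\
\max_{v\in B'}w_v&=\int_0^\infty
\mathbf 1\{B'\cap B_\theta\ne\emptyset\}\,d\theta,
\end{split}
\end{equation}
where an empty maximum is zero.

A \emph{fractional matching} is a nonnegative vector $z$ on the edges
of a graph such that, at each vertex $v$, the sum $d_v$ of $z$ over
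the incident edges is at most 1.

\begin{lemma}\label{round}
Let $z$ be a fractional matching in a bipartite graph with sides $L$
and $R$. There is a random matching that contains each edge $a$ with
probability $z_a$ and satisfies, for all $I\subseteq L$ and
$P\subseteq R$,
\begin{multline*}
\Pr[\text{all of $I$ and none of $P$ are matched}]\\
\le\prod_{v\in I}d_v\prod_{v\in P}(1-d_v).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
We use the rounding of \cite{gkps}. Call an edge fractional if its
value lies strictly between 0 and 1. Take a cycle of fractional edges
if there is one; it has even length. Otherwise take a maximal path of
fractional edges. An end of this path meets only one fractional edge
and no edge of value 1, so its $d_v$ is the value of that edge.

Add $\tau$ and $-\tau$ alternately along the cycle or path. Only the
ends of a path have their $d_v$ changed. The result is thus a
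fractional matching as long as all edge values stay in $[0,1]$. These
$\tau$ form a closed interval with 0 in its interior. Choose $\tau$ at
random from the two endpoints so that $\E\tau=0$. This preserves the
expected value of each edge and makes at least one more edge integral.
Repeating the step yields a matching with the required marginals.

Put $Z_v=d_v$ for $v\in L$ and $Z_v=1-d_v$ for $v\in R$. These numbers
are nonnegative and always sum to $|R|$. A step therefore changes
either none of them, or two of them by $\tau$ and $-\tau$. As a
function of $\tau$, the product $\prod_{v\in I\cup P}Z_v$ is then
affine or a nonnegative multiple of $(Z_v+\tau)(Z_{v'}-\tau)$. It is
concave in both cases, so its expectation never increases. Initially
it is the right side of the claimed inequality. At the end it is the
indicator of the event on the left.
\end{IEEEproof}

\section{Bounds on Speedup for a $K\times N$ Switch with Unicasts and
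Multicasts}\label{upper}

We first record the clique inequalities that we use. Section
\ref{one} then treats one multicast per input, and Section \ref{many}
treats $m$ multicasts per input.

\subsection{Clique inequalities}

Fix $x\in\QSTAB(G)$ and weights $w\ge0$. From now on, $u_{ij}$ also
denotes the coordinate of $x$ at the unicast from $i$ to $j$, taken to
be zero if that flow is absent. In $G_{K,N}$ we use $b_{ij}$ in the
same way. For a multicast $f$, put $y_f=\max_jx_{(f,j)}$.

Choosing one subflow from each flow at an input gives a clique. The
subflows at an output also form a clique. Hence, for each input $i$
and each output $j$ respectively,
\begin{equation}\label{cliques}
\sum_{j'}u_{ij'}+\sum_{f\text{ at }i}y_f\le1,\quad
\sum_{i'}u_{i'j}+\sum_{f\text{ to }j}x_{(f,j)}\le1,
\end{equation}
where $f$ ranges over multicasts.

\subsection{Speedup of $1.276$ for one multicast per input}\label{one}

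Let $G=G_{K,N}$, and let $\kappa$ be a random variable in $(0,1]$. We
build a random configuration in three steps.
\begin{enumerate}
\item Draw $\kappa$ once for the whole switch.
\item Apply Lemma \ref{round} to the fractional matching
$(\kappa u_{ij})$, with the inputs as $L$ and the outputs as $R$.
Serve the unicasts of the resulting matching.
\item At each unmatched output, serve the broadcast subflow of largest
weight among those from unmatched inputs, if there is one.
\end{enumerate}
A matched input serves one unicast, and an unmatched input serves only
its broadcast. Each output receives at most one subflow. The subflows
served thus form a stable set.

The analysis depends on $\kappa$ only through its moments. For
$k\ge1$, put $\mu_k=\E\kappa^k$, $\rho_k=\mu_k/\mu_{k+1}\ge1$, and
\[
D_k=\mu_{k+1}\left(\frac{k-1+\rho_k}{k+1}\right)^{k+1}.
\]

\begin{lemma}\label{free}
Let $j$ be an output, let $I$ be a set of $k\ge1$ inputs, and put
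$\beta=\sum_{i\in I}b_{ij}$. The probability that $j$ and at least one
input of $I$ are unmatched is at least
\[
\mu_1\beta+(1-\mu_1)-D_k.
\]
\end{lemma}
\begin{IEEEproof}
Condition on $\kappa$. Output $j$ is unmatched with probability
$1-d_j$. By Lemma \ref{round} with $P=\{j\}$, the event in question
has probability at least
\[
(1-d_j)\Bigl(1-\prod_{i\in I}d_i\Bigr).
\]
By (\ref{cliques}), we have $\beta\le1$, $d_j\le\kappa(1-\beta)$ and
$d_i\le\kappa(1-b_{ij})$. The inequality of arithmetic and geometric
means gives $\prod_{i\in I}d_i\le\kappa^k(1-\beta/k)^k$. So the
conditional probability is at least
\[
\bigl(1-\kappa(1-\beta)\bigr)\bigl(1-\kappa^k(1-\beta/k)^k\bigr).
\]
The expectation of this expression is
\[
\mu_1\beta+(1-\mu_1)-\mu_{k+1}(\rho_k-1+\beta)(1-\beta/k)^k.
\]
The number $\rho_k-1+\beta$ and $k$ copies of $1-\beta/k$ are
nonnegative and sum to $k-1+\rho_k$. By the same inequality of means,
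the subtracted term is at most $D_k$.
\end{IEEEproof}

\begin{lemma}\label{moments}
If $D_k\le1-\mu_1$ for all $k\ge1$, then $\imp{G_{K,N}}\le1/\mu_1$.
\end{lemma}
\begin{IEEEproof}
The unicast from $i$ to $j$ is served with probability $\mu_1u_{ij}$.
For the broadcasts, fix an output $j$ and $\theta\ge0$. Let $I$ be the
set of inputs whose broadcast subflow to $j$ has weight greater than
$\theta$. If $j$ and some input of $I$ are unmatched, step 3 serves one
of these subflows. By Lemma \ref{free}, this has probability at least
$\mu_1\sum_{i\in I}b_{ij}$; the bound is trivial when $I$ is empty.

Integrating over $\theta$ with (\ref{layers}), summing over $j$ and
adding the unicasts, we get $\E\,w(S)\ge\mu_1\,w\cdot x$. Lemma
\ref{dual} completes the proof.
\end{IEEEproof}

Since $D_1=\mu_1^2/(4\mu_2)$, a constant $\kappa$ has $D_1=1/4$ and
cannot give a bound below $4/3$. Variation in $\kappa$ helps because
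inputs and outputs then tend to be free together. It also tends to
make different inputs busy together, which the conditions with
$k\ge2$ limit. The following distribution balances the two effects.

\begin{lemma}\label{choice}
Let $\kappa=0.96726$ with probability $0.74$, and $\kappa=0.26126$ with
probability $0.26$. Then $\mu_1=0.7837$, and $D_k<0.2163=1-\mu_1$ for
all $k\ge1$.
\end{lemma}
\begin{IEEEproof}
We have $\mu_k=0.74\,(0.96726)^k+0.26\,(0.26126)^k$, so $\mu_1=0.7837$
exactly. Direct evaluation gives the following values, rounded to the
digits shown.
\[
\begin{array}{c|c|c|c}
k&\mu_k&\rho_k&D_k\\ \hline
1&0.783700&1.10367&0.21624\\
2&0.710085&1.05306&0.21612\\
3&0.674307&1.03906&0.21624\\
4&0.648957&1.03526&0.21462\\
5&0.626855&1.03423&0.21147\\
6&0.606108&1.03395&0.20729\\
7&0.586206&&\\
8&0.566998&&
\end{array}
\]
This settles $k\le6$. By the Cauchy--Schwarz inequality,
$\mu_{k+1}^2\le\mu_k\mu_{k+2}$, so $\rho_k$ is nonincreasing. For
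$k\ge7$ we thus have $\rho_k<1.034$ and $\mu_{k+1}\le\mu_8<0.567$.
Consequently
\begin{align*}
D_k&=\mu_{k+1}\Bigl(1-\frac{2-\rho_k}{k+1}\Bigr)^{k+1}
\le\mu_{k+1}e^{\rho_k-2}\\
&<0.567\,e^{-0.966}<0.567\times0.3807<0.216.
\end{align*}
\end{IEEEproof}

Together with the layered patterns, these lemmas give our main result.

\begin{theorem}\label{main}
For all $K$ and $N$,
\[
\imp{G_{K,N}}\le\frac{10000}{7837}<1.276.
\]
Moreover, $\imp{G_{K,N}}\ge19/15$ if $K\ge3$ and $N\ge5$, and
$\imp{G_{K,N}}\ge773/608$ if $K\ge46$ and $N\ge165$. For unicasts and
one multicast per input, the worst-case speedup satisfies
\[
1.271<\frac{773}{608}\le\sigma_1\le\iota_1<1.276.
\]
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Lemmas \ref{moments} and \ref{choice}.
The lower bounds follow from Proposition \ref{lowerone}, since the
graphs of its two patterns are induced subgraphs of $G_{K,N}$ for the
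stated $K$ and $N$.
\end{IEEEproof}

\subsection{Speedup for $m$ multicasts per input}\label{many}

Now let $G$ be the graph of any pattern with at most $m\ge1$
multicasts per input. In this part, each input offers one flow and
each output chooses among the offers, so a unicast may lose to a
multicast. Put
\[
\gamma=\frac1{m+5},\qquad\kappa=1-\frac{m\gamma^2}{2},
\]
\[
A=\kappa(1+\gamma),\qquad c=1-e^{-1-\gamma/2}.
\]
Here $\kappa$ is a constant. Since $m\gamma=1-5\gamma$, we have
$\kappa=1-\gamma/2+5\gamma^2/2$ and
\begin{equation}\label{Abound}
A-2\gamma^2=1+\gamma/2+5\gamma^3/2\ge1+\gamma/2.
\end{equation}
Also $\gamma\le1/6$, so $c<0.7<\kappa<1$.

We attach auxiliary vertices, called \emph{bins}, to each output $j$.
Call $u_{ij}$ the \emph{mass} of the unicast from $i$ to $j$, and put
$U_j=\sum_iu_{ij}$. List the unicasts to $j$ of positive mass in
nonincreasing order of weight. Cut the list into two halves of mass
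$U_j/2$, splitting one unicast into two pieces of the same weight if
necessary. We call every entry of the resulting list a \emph{piece}.
All pieces in the first half share one \emph{common bin}. Each piece in
the second half has a bin of its own. If $U_j=0$, there is just an
empty common bin.

Each piece gives an edge between its input and its bin, with value
$\kappa$ times its mass. By (\ref{cliques}), this is a fractional
matching, and $d_i=\kappa\sum_ju_{ij}<1$ at each input. For each
multicast $f$, put
\[
p_f=\kappa y_f+\gamma^2/2.
\]
Then (\ref{cliques}) gives
$d_i+\sum_{f\text{ at }i}p_f\le\kappa+m\gamma^2/2=1$. The following
random configuration is therefore well defined.
\begin{enumerate}
\item Apply Lemma \ref{round}, with the inputs as $L$ and the bins as
$R$. Each matched input offers the unicast of its matching edge.
\item Independently, each unmatched input $i$ selects at most one of
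its multicasts, selecting $f$ with probability $p_f/(1-d_i)$. It
offers all subflows of the selected multicast.
\item Each output receives the heaviest subflow offered to it, if any.
\end{enumerate}
The subflows received form a stable set.

\begin{lemma}\label{product}
Let $P$ be a set of bins, let $F$ be a set of multicasts to output $j$,
and put $\beta=\sum_{f\in F}x_{(f,j)}$. The probability that no bin of
$P$ is matched and no flow of $F$ is offered is at most
$e^{-A\beta}\prod_{v\in P}(1-d_v)$.
\end{lemma}
\begin{IEEEproof}
Let $F_i$ be the set of flows of $F$ at input $i$, and put
$q_i=\sum_{f\in F_i}p_f/(1-d_i)\in[0,1]$. Let $X_i$ indicate that $i$
is matched, and let $Y$ indicate that no bin of $P$ is matched. The
probability in question is
\[
\E\Bigl[Y\prod_i(1-q_i+q_iX_i)\Bigr].
\]
Expand the product. All coefficients are nonnegative, so Lemma
\ref{round} applies term by term. It gives the upper bound
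\[
\prod_{v\in P}(1-d_v)\prod_i(1-q_i+q_id_i).
\]
Here $1-q_i+q_id_i=1-\sum_{f\in F_i}p_f\le\prod_{f\in F_i}(1-p_f)$.
Finally, $1-p\le e^{-p-p^2/2}$ for $p\in[0,1]$, and
\[
p_f+\frac{p_f^2}{2}\ge\kappa y_f+\frac{\gamma^2+(\kappa y_f)^2}{2}
\ge Ay_f\ge Ax_{(f,j)}.
\]
Multiplying over $f\in F$ proves the claim.
\end{IEEEproof}

\begin{lemma}\label{series}
For $0<c<1$ and $0\le\beta\le1$,
\[
\Bigl(1-\frac{c(1-\beta)}2\Bigr)\bigl(1-(1-c)^\beta\bigr)\ge c\beta.
\]
\end{lemma}
\begin{IEEEproof}
The binomial series gives
\[
1-(1-c)^\beta=c\beta\sum_{n\ge0}\frac{c^n}{(n+1)!}
\prod_{h=1}^n(h-\beta).
\]
We have $h-\beta\ge h(1-\beta)$ and $n+1\le2^n$. The $n$th term of the
sum is thus at least $(c(1-\beta)/2)^n$. Summing this geometric series
gives the result.
\end{IEEEproof}

\begin{lemma}\label{threshold}
Fix an output $j$ and $\theta\ge0$. Let $B$ be the set of subflows to
$j$ of weight greater than $\theta$. The probability $Q$ that some
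member of $B$ is offered satisfies $Q\ge c\,x(B)$.
\end{lemma}
\begin{IEEEproof}
Write $x(B)=\beta+\nu$, where $\beta$ comes from multicast subflows and
$\nu$ from unicasts. We may assume $\beta+\nu>0$. Let $F$ be the set of
multicasts with a subflow in $B$, and put $U=U_j$. By (\ref{cliques}),
$\nu\le U\le1-\beta$. The pieces of weight greater than $\theta$ form
an initial segment of the list at $j$, of total mass $\nu$.

\emph{Case 1: $\nu\ge U/2$.} The segment contains the whole first
half. Let $P$ consist of the common bin and the bins of the other
pieces in the segment. If any bin of $P$ is matched, a member of $B$ is
offered. By Lemma \ref{product},
\[
1-Q\le(1-\kappa U/2)\,e^{-\kappa(\nu-U/2)}e^{-A\beta}.
\]
The function $(1-z)e^z$ decreases for $z\ge0$, and $U\ge\nu$. Hence
\[
1-Q\le\phi(\beta,\nu):=(1-\kappa\nu/2)\,e^{-\kappa\nu/2-A\beta}.
\]
Put $t=\beta+\nu\le1$, $\beta_0=\beta/t$ and $\nu_0=\nu/t$. Using
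$1-z\le e^{-z-z^2/2}$, $\beta_0=1-\nu_0$ and $A-\kappa=\gamma\kappa$,
we find
\[
\ln\phi(\beta_0,\nu_0)\le-A+\gamma\kappa\nu_0-\frac{(\kappa\nu_0)^2}8
\le-A+2\gamma^2.
\]
By (\ref{Abound}), this gives $\phi(\beta_0,\nu_0)\le1-c$. On $[0,1]$,
the function $\xi\mapsto\phi(\xi\beta_0,\xi\nu_0)$ is a product of two
nonnegative, nonincreasing convex functions, so it is convex. It
equals 1 at $\xi=0$. At $\xi=t$ we obtain $\phi(\beta,\nu)\le1-ct$, as
required.

\emph{Case 2: $\nu<U/2$.} The segment lies inside the first half. Put
$g=1-(1-c)^\beta$, so that $1-e^{-A\beta}\ge g$ by (\ref{Abound}).
Lemma \ref{product} with $P=\emptyset$ gives
\begin{equation}\label{Qone}
Q\ge g.
\end{equation}
Now apply that lemma with $P$ consisting of the common bin alone. With
probability at least $(1-\kappa U/2)g$, this bin is unmatched and some
flow of $F$ is offered. With probability $\kappa\nu$, the bin is matched
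through a piece in the segment. These events are disjoint, so
\begin{equation}\label{Qtwo}
Q\ge(1-\kappa U/2)g+\kappa\nu.
\end{equation}
Combine (\ref{Qone}) and (\ref{Qtwo}) with the positive coefficients
$1-c/\kappa$ and $c/\kappa$. This gives
\[
Q\ge(1-cU/2)g+c\nu\ge c\beta+c\nu,
\]
where the last step uses $U\le1-\beta$ and Lemma \ref{series}.
\end{IEEEproof}

\begin{theorem}\label{mainm}
For every $m\ge1$,
\[
\frac1{1-(1-1/m)^m}\le\sigma_m\le\iota_m\le\frac1{1-e^{-1-1/(2m+10)}}.
\]
As $m\to\infty$, both $\sigma_m$ and $\iota_m$ equal
\[
\frac e{e-1}-\frac{e}{2(e-1)^2\,m}+O(m^{-2}).
\]
\end{theorem}
\begin{IEEEproof}
Integrate Lemma \ref{threshold} over $\theta$ with (\ref{layers}), and
sum over the outputs. This gives $\E\,w(S)\ge c\,w\cdot x$, and Lemma
\ref{dual} yields the upper bound. The lower bound is Proposition
\ref{lowerm} for $m\ge2$, and is trivial for $m=1$.

For large $m$, both bounds have the form $1/(1-e^{-a})$ with
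$a=1+\frac1{2m}+O(m^{-2})$. The derivative of $1/(1-e^{-a})$ at $a=1$
is $-e/(e-1)^2$, and the expansion follows.
\end{IEEEproof}

The pattern of Proposition \ref{lowerm} has no unicasts. Allowing
arbitrarily many unicasts alongside $m$ multicasts per input therefore
raises the worst-case speedup by only $O(m^{-2})$.

\section{Conclusion}\label{conclusion}

With fanout splitting and intra-flow coding, speedup $1.276$ gives
100\% throughput in a switch of any size whose inputs each carry
unicasts and one multicast. The earlier bound for this traffic
approached 2. Speedup $1.271$ is not enough in general. For $m$
multicasts per input, we found the worst-case speedup up to
$O(m^{-2})$. In both settings, the worst-case imperfection ratio
exceeds the worst-case speedup by no more than the remaining error.

We have not determined $\sigma_1$ or $\iota_1$ exactly. We conjecture
that both equal the supremum of the speedups required by the layered
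patterns of Section \ref{lower}, taken over all numbers of levels.

\end{document}
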